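\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Open Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cantor}{{\{0,1\}^\mathbb{N}}}
\newcommand{\leqW}{\leq_{\mathrm{W}}}
\newcommand{\nleqW}{\nleq_{\mathrm{W}}}
\newcommand{\leW}{<_{\mathrm{W}}}
\newcommand{\equivW}{\equiv_{\mathrm{W}}}
\newcommand{\aouc}{\mathrm{AoUC}}
\newcommand{\WKL}{\mathrm{WKL}}
\newcommand{\Nash}{\mathrm{Nash}}
\newcommand{\ANash}{\mathrm{ANash}}
\newcommand{\ARoot}{\mathrm{ARoot}}
\newcommand{\AMax}{\mathrm{AMax}}
\newcommand{\AIneq}{\mathrm{AIneq}}
\newcommand{\Prune}{\mathrm{Prune}}
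\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\eps}{\varepsilon}

\title{The Weihrauch degree of finding Nash equilibria\\ in concave analytic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How hard is it to find a Nash equilibrium when every player picks a number from a compact interval? If each payoff is continuous, and concave in the player's own action, a pure equilibrium exists but need not be computable. We consider such games with real analytic payoffs, given together with a complex neighbourhood to which they extend. When the number of players is part of the input, finding a pure equilibrium is Weihrauch equivalent to Weak K\H{o}nig's Lemma for trees whose prunings are counted down from a given ordinal below $\omega^\omega$. No fixed number of players reaches this degree. It is also the degree of finding roots, finding maxima, and solving non-strict inequalities for analytic functions on boxes of arbitrary dimension. In $n$ variables, root finding takes exactly $\omega^n$ mind changes. All these problems have Las Vegas algorithms.
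\end{abstract}

\section{Introduction}

Does a game become harder to solve when more players take part? For finite games with real payoffs no algorithm finds an equilibrium, even with a single player, so the question is one about degrees of non-computability. Pauly \cite{pauly} determined the Weihrauch degree for two players. Crook and Pauly \cite{crook} confined the degree for any number of players to a narrow interval, and asked whether additional players raise it. They also deduced that equilibria can be found by a Las Vegas algorithm, and by an algorithm that may restart finitely often.

Their argument rests on polynomials with a known bound on the degree. Many economic models have continuous actions, such as prices or quantities, and payoffs built from exponentials, logarithms and powers. If we only use that such payoffs are continuous, we face the full Brouwer Fixed Point Theorem, and neither algorithm survives. A natural class in between consists of the games with real analytic payoffs.

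We classify the problem of finding pure equilibria in analytic games where each payoff is concave in the player's own action. Both kinds of algorithm still exist. However, the restarts must now be counted by infinite ordinals, and these become cofinal in $\omega^\omega$ as the number of players grows. In particular, the number of players gives rise to infinitely many degrees.

As in \cite{crook}, we get there by studying roots. Finding a root of an analytic function of $n$ real variables on a box takes exactly $\omega^n$ mind changes. The upper bound comes from a cell decomposition whose only non-computable steps ask whether a function vanishes identically. The lower bound rests on a way of using one more variable to replenish the multiplicity of a root. For games, we have to do this without ever creating an unwanted equilibrium.

\section{Between finite and continuous games}

At the continuous end, Specker \cite{specker-max} constructed a computable function that attains its maximum at no computable point. Orevkov \cite{orevkov} and Baigger \cite{baigger} did the same for Brouwer fixed points. Brattka, Le Roux, Miller and Pauly \cite{blmp} showed that Brouwer's theorem is equivalent to Weak K\H{o}nig's Lemma ($\WKL$) in dimension three, so further dimensions add nothing. We will borrow their encoding of closed sets by connected sets. Mixed equilibria of continuous games, including games with entire payoffs, are studied in reverse mathematics by Peng and Peng \cite{peng}. Our results concern pure equilibria of concave games.

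At the finite end, the benchmark is all-or-unique choice, $\aouc$, which amounts to solving $bx=a$ for $0\le a\le b$ \cite{kihara}. Finite two-player games have the degree $\aouc^*$ of finitely many parallel calls \cite{pauly}. The problem $\Nash$ for arbitrary finite games satisfies $\aouc^*\leqW\Nash\leqW\aouc^\diamond$, where $\diamond$ permits consecutive calls \cite{crook}. Roots of univariate functions with boundedly many local minima are treated in \cite{leroux}.

The geometry behind our upper bound is classical. It combines Weierstrass preparation with discriminants, as in the work of {\L}ojasiewicz \cite{loj}, and parallels cylindrical algebraic decomposition \cite{collins}. From \cite{crook} we take the idea of avoiding equality tests by tolerating superfluous candidates. Continuous substitutes for real roots occur in \cite{virtual}, and D.~Miller \cite{dmiller} developed effective quasianalytic geometry relative to an oracle for identical vanishing. What we add is the ordinal analysis, the reduction to a combinatorial principle, and the matching lower bounds.

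Ordinal bounds on mind changes were introduced by Freivalds and Smith \cite{freivalds}. For their role in computable analysis see \cite{hertling,debrecht}. The ordinal $\omega^n$ also governs the learning of polynomial ideals in $n$ variables \cite{stephan}. There the whole ideal has to be identified. We ask for just one root, so our lower bound needs a different argument.

\section{Computable analysis and Weihrauch reducibility}

We refer to \cite{handbook} for background. Objects are given by infinite sequences, called names, and a problem may have several solutions. We write $f\leqW g$ if a name of an $f$-instance can be computably turned into a name of a $g$-instance, in such a way that a solution of the former is computable from the original name and any name of a solution of the latter. An instance of $\bigsqcup_n f_n$ is a number $n$ with an instance of $f_n$.

A \emph{box} is a product of non-degenerate compact intervals with rational endpoints. A subset of $D\times D'$ \emph{lies over} $S\subseteq D$ if its projection to $D$ is contained in $S$. For a function $h$ on a box, $Z(h)$ is the set of its roots in that box.

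For a box $D\subseteq\R^n$ let $D^{(k)}$ consist of those $z\in\mathbb{C}^n$ whose real part is within $1/k$ of $D$ and whose imaginary part is within $1/k$ of $0$, both in the maximum norm. A name of a real \emph{analytic function} on $D$ consists of some $k\ge1$ and a name of a continuous extension to $D^{(k)}$ that is holomorphic in the interior. Supplying such a neighbourhood is customary, see \cite{kmrz,steinberg}. Sums, products, derivatives, contour integrals and maxima are then computable, and we can semidecide that a function is not identically zero. Affine rescaling lets us pass between boxes of the same dimension.

The polynomials we construct have rational coefficients. We measure distances between polynomials on $D$, or tuples of them, in the supremum norm on $D^{(1)}$. A sequence of polynomials with $\|f_{i+1}-f_i\|\le2^{-i}$ computably yields a name of its limit as an analytic function.

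All ordinals are below $\omega^\omega$ and written in Cantor normal form. A machine with mind changes produces \emph{attempts} at an output, one after the other. Each attempt starts with an ordinal \emph{label}, smaller than the labels of all earlier attempts. The last attempt must be a name of a solution. A problem is \emph{solvable with $\alpha$ mind changes} if labels $\le\alpha$ suffice. This property passes from $g$ to any $f\leqW g$, as we can translate each attempt separately.

\section{Overview of our results}

\begin{definition}
Let $n\geq1$. In the following problems all functions are analytic on $[-1,1]^n$, and the output is a point of that box.
\begin{itemize}
\item $\ARoot_n$: given a function that has a root, find one.
\item $\AMax_n$: given a function, find a point where it attains its maximum.
\item $\AIneq_n$: given finitely many functions $f_j$ such that the system $f_j(x)\ge0$ is solvable, find a solution.
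\item $\ANash_n$: given payoffs $u_1,\dots,u_n$ with $u_j$ concave in $x_j$, find a pure Nash equilibrium of the game in which player $j$ chooses $x_j$.
\end{itemize}
Without the subscript, $n$ is part of the input.
\end{definition}

Every instance of $\ANash$ has a solution \cite{rosen}. Our benchmark is a version of $\WKL$ in which each pruning of the tree has to be paid for.

\begin{definition}
An instance of $\Prune_\alpha$ consists of non-empty clopen sets $\Cantor=A_0\supseteq A_1\supseteq\cdots$, given as finite unions of cylinders, and ordinals $\alpha=\alpha_0\ge\alpha_1\ge\cdots$ such that $A_{i+1}\ne A_i$ implies $\alpha_{i+1}<\alpha_i$. A solution is a point of the \emph{final set} $\bigcap_iA_i$.
\end{definition}

By always following the leftmost point of the current set, we solve $\Prune_\alpha$ with $\alpha$ mind changes. The hierarchy starts at $\Prune_1\equivW\aouc$, as explained after Lemma \ref{lem:cover}. Our main result is the following classification.

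\begin{theorem}\label{thm:main}
$\ANash\equivW\AIneq\equivW\AMax\equivW\ARoot\equivW\bigsqcup_{n}\Prune_{\omega^n}$.
\end{theorem}

It follows from two statements about fixed dimensions.

\begin{theorem}\label{thm:roots}
For $n\ge1$, the least $\alpha$ such that $\ARoot_n$ is solvable with $\alpha$ mind changes is $\omega^n$. Moreover,
\[\AMax_n\equivW\ARoot_n\leqW\Prune_{\omega^n}\leW\ARoot_{n+1}.\]
\end{theorem}

\begin{theorem}\label{thm:games}
For $n\ge1$ we have $\ANash_n\leqW\AIneq_n\leqW\Prune_{\omega^{n+1}}$ and $\Prune_{\omega^n}\leqW\ANash_{4n+6}$. Consequently $\ANash_n\leW\ANash_{4n+14}$.
\end{theorem}

Some of these reductions are immediate. The maps $f\mapsto f-\max f$ and $f\mapsto-f^2$ show $\AMax_n\equivW\ARoot_n$. An equation is a pair of inequalities, so $\ARoot_n\leqW\AIneq_n$. By concavity, $x$ is an equilibrium iff $(x_j-1)\partial_ju_j(x)\ge0$ and $(x_j+1)\partial_ju_j(x)\ge0$ for all $j$, so $\ANash_n\leqW\AIneq_n$.

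The other reductions are Propositions \ref{prop:upper}, \ref{prop:lowerroot} and \ref{prop:lowergame}. The lower bound on mind changes is Proposition \ref{prop:mind}, and it implies both claims of strictness. All reductions are uniform in $n$, which gives Theorem \ref{thm:main}.

\section{Roots of analytic functions}

\subsection{Cell decomposition with mind changes}

\begin{definition}
A \emph{cell} is a continuous map $c:[0,1]^n\to[-1,1]^n$. We write $c^\circ=c((0,1)^n)$. A finite list of cells is \emph{adapted} to a family of functions if every point of $[-1,1]^n$ lies in $c^\circ$ for some listed $c$ such that each function of the family has constant sign ($+$, $0$ or $-$) on $c^\circ$.
\end{definition}

Cells may overlap or degenerate, and the list may contain useless cells.

\begin{lemma}\label{lem:cells}
Uniformly in $n$, a machine with mind changes can compute an adapted list from a finite family of analytic functions on $[-1,1]^n$,
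\begin{enumerate}
\item using labels $<\omega^n$, for $n\ge0$;
\item using labels $<\omega^{n-1}$, if $n\ge1$ and no member of the family vanishes identically.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n=0$ the box is a point, and (1) is trivial.

To get (1) from (2) in the same dimension, run (2) on the members that have so far been recognized as non-zero, and restart whenever another one is recognized. If $j$ members are still unrecognized and the current run has label $\gamma$, use the label $\omega^{n-1}\cdot j+\gamma$. Members that are never recognized have constant sign everywhere.

It remains to derive (2) in dimension $n$ from (1) in dimension $n-1$. Add the functions $1-x_j^2$ to the family, and let $f$ be the product of all members. Then $f$ is holomorphic and not identically zero on a known convex open neighbourhood $G\subseteq\mathbb{C}^n$ of the box.

\emph{Charts.} Write points as $(x,y)$ with $x\in\mathbb{C}^{n-1}$. Call an invertible rational affine map $\varphi$ a chart if it maps the closed polydisc of radius $2$ into $G$, and $f\circ\varphi$ has no zero in that polydisc with $|y|=2$. Being a chart is semidecidable.

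Every point $a$ of the box lies in $\varphi((-1,1)^n)$ for some chart. Indeed, the Taylor series of $f$ at $a$ is non-zero, so $\zeta\mapsto f(a+\zeta v)$ is not identically zero for some rational vector $v\neq0$. This function has no zero on a small circle around $0$. We take a suitable multiple of $v$ as the $y$-direction, very short vectors for the other directions, and a rational centre very close to $a$. By compactness we can thus find finitely many charts such that the sets $\varphi((-1,1)^n)$ cover the box.

\emph{Projection.} Fix a chart and put $\tilde f=(y^2-1)\cdot(f\circ\varphi)$. Let $r_1(x),\dots,r_d(x)$ be the zeros of $\tilde f(x,\cdot)$ in $|y|<2$, with multiplicity and in no particular order. By the argument principle, $d$ is constant and computable, and the power sums
\[\sum_j r_j(x)^m=\frac1{2\pi \mathrm{i}}\oint_{|y|=2}y^m\,\frac{\partial_y\tilde f(x,y)}{\tilde f(x,y)}\,dy\]
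are analytic functions on $[-1,1]^{n-1}$ whose names we can compute. Let $w_1,\dots,w_e$ list the averages $(r_i+r_j)/2$ for $i\le j$, and define
\[\Delta_l=\sum_{|S|=l}\ \prod_{\substack{i,j\in S\\ i<j}}(w_i-w_j)^2\qquad(1\le l\le e),\]
where $S$ ranges over subsets of $\{1,\dots,e\}$. Each $\Delta_l$ is symmetric in the $r_j$, hence a rational polynomial in the power sums. The number of distinct $w_j$ is the largest $l$ with $\Delta_l\ne0$: for that $l$ all non-zero summands are equal, and for larger $l$ there are none.

For real $x$ let $\xi_1(x)\le\dots\le\xi_d(x)$ be the real parts of the $r_j(x)$. These are continuous functions that we can compute, because the roots of a monic polynomial are computable as a multiset \cite{specker-fta}. The $r_j(x)$ are closed under conjugation, so the $w_j(x)$ include all $\xi_i(x)$ as well as all $r_i(x)$.

\emph{Lifting.} Let $C\subseteq[-1,1]^{n-1}$ be a connected set on which every $\Delta_l$ has constant sign. Fix $x_0\in C$ and small disjoint discs around the distinct $w_j(x_0)$. For $x\in C$ near $x_0$, each disc contains at least one of the values $w_j(x)$. It contains exactly one, since their number is constant. Hence both the truth of $\xi_i(x)=\xi_{i+1}(x)$ and the order of vanishing of $\tilde f(x,\cdot)$ at $\xi_i(x)$ are locally constant on $C$.

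That order is the sum of the orders of the factors of $\tilde f$. Each of these is upper semicontinuous in $x$, so each is locally constant too. Thus every factor vanishes everywhere or nowhere on the graph of $\xi_i$ over $C$. Consecutive graphs are equal or disjoint, and no factor vanishes strictly between them. By connectedness, every factor has constant sign on each graph and on each band between consecutive graphs. These sets cover $C\times[-1,1]$, since $\pm1$ are among the $\xi_i$.

Now apply (1) to the family $(\Delta_l)$. For each cell $c$ it lists, and all indices $i$ and $j\in\{i,i+1\}$, form the map
\[(v,\tau)\mapsto\varphi\bigl(c(v),\,(1-\tau)\xi_i(c(v))+\tau\xi_j(c(v))\bigr),\]
and follow it by the nearest-point retraction onto $[-1,1]^n$. Take these cells for all charts together. Before the retraction, each point of the box lies in an image of $(0,1)^n$ on which all members have constant sign. The members include $1-x_j^2$, so this image lies in the box and the retraction does not alter it. Hence the list is adapted.

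The runs of (1) for the different charts proceed in parallel. We begin a new attempt whenever one of them does, and label it with the natural (coefficientwise) sum of their labels. This sum decreases strictly and is below $\omega^{n-1}$.
\end{proof}

\subsection{From mind changes to prunings}

A reduction to $\Prune_\alpha$ cannot withdraw any output. It therefore has to keep candidates close to every possible solution.

\begin{lemma}\label{lem:cover}
Suppose that the solutions of each instance of a problem $f$ form a non-empty compact subset $Z$ of a given box, and that we can semidecide whether a finite set of rational open balls covers $Z$. If the rational open balls meeting $Z$ can be enumerated with $\alpha$ mind changes, then $f\leqW\Prune_\alpha$.
\end{lemma}

\begin{proof}
At stage $i$ we have a partition of $A_i$ into finitely many cylinders. Each cylinder carries a ball, and these balls cover $Z$. At stage $0$ the single cylinder $\Cantor$ carries a ball containing the box.

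At stage $i+1$ we advance the enumerating machine by at least one step. We then keep running it until the attempt in progress has listed a finite set $\mathcal{C}$ of balls for which we can verify the following:
\begin{enumerate}
\item $\mathcal{C}$ covers $Z$, and each of its balls has radius $\le2^{-i}$ and lies in a ball of stage $i$;
\item if this attempt was also used at stage $i$, each ball of stage $i$ contains a ball of $\mathcal{C}$.
\end{enumerate}
The search ends, at the latest during the last attempt. For that attempt, (1) can be met by compactness. If it was already used at stage $i$, then every ball of stage $i$ meets $Z$, so (2) can be met as well.

If the ball of a cylinder contains $m\geq1$ balls of $\mathcal{C}$, we split the cylinder into $m$ cylinders carrying those balls. If it contains none, we delete the cylinder. This defines $A_{i+1}\neq\emptyset$, and we let $\alpha_{i+1}$ be the label of the attempt. Nothing is deleted at stage $1$, and later deletions require a new attempt by (2). So we obtain an instance of $\Prune_\alpha$.

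A point of the final set determines a nested sequence of balls with radii tending to $0$. Almost all of them come from the last attempt and hence meet $Z$. Their centres therefore converge, at a known rate, to a point of $Z$.
\end{proof}

The lemma gives $\aouc\leqW\Prune_1$. For the converse, use $\aouc$ on $\Cantor$ \cite[Corollary 12]{kihara}, and collapse the instance to a point of the remaining set when the pruning occurs.

\begin{proposition}\label{prop:upper}
$\AIneq_n\leqW\Prune_{\omega^{n+1}}$ and $\ARoot_n\leqW\Prune_{\omega^n}$.
\end{proposition}

\begin{proof}
Let $Z$ be the solution set. Finite covers of $Z$ can be recognized by compactness. Given an adapted list, $Z$ is the union of those sets $c([0,1]^n)$ that it contains, because non-strict inequalities extend from $c^\circ$ to its closure.

We can semidecide that $c([0,1]^n)\not\subseteq Z$, and we then discard $c$. We enumerate the balls that meet the image of a remaining cell. We start a new attempt whenever a cell is discarded or the list is replaced. If the current list has label $\gamma$ and $l$ cells remain, our label is $\omega\cdot\gamma+l$. By Lemma \ref{lem:cells}(1) it is below $\omega^{n+1}$.

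For $\ARoot_n$ we begin with an attempt labelled $\omega^n$ that enumerates all balls meeting the box. If the function is recognized as non-zero, we continue as above with Lemma \ref{lem:cells}(2), which gives labels below $\omega^n$. In both cases Lemma \ref{lem:cover} applies.
\end{proof}

\subsection{Replenishing multiplicities}

Multiplicity is a resource for changing a zero set. If $h'$ is close to $h^2$, then $h'^{\,m}$ is a small perturbation of $h^{2m}$, although $Z(h')$ may be quite different from $Z(h)$. Each such step halves the exponent, so it can be repeated only finitely often. However,
\[(P^2+h)^2\quad\text{is close to}\quad(P^2+h-\delta)^2+\eps h^M\]
for any $M$, provided that $\delta$ and $\eps$ are small. If $P$ involves a new variable, halving the outer exponent thus buys an arbitrarily large inner exponent. We describe the iteration of this step in a form that can be reused for games.

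\begin{definition}\label{def:scalar}
A \emph{block} on a box $D$ is a polynomial $h$ that is non-negative on $D$ and has a root there. A \emph{lift} $L$ is given by a polynomial $P$ on $D\times[-1,1]$ with $P(x,1)>0$ for all $x\in D$, and it acts by $L(h)=P^2+h$. It \emph{fits} $h$ if for every $x\in Z(h)$ there is $y$ with $P(x,y)<0$.
\end{definition}

In Section \ref{sec:games} blocks will be tuples of polynomials. We call the first entry of a block $p$ its \emph{head}, and write $Z(p)$ for the roots of the head. For now, a block is its own head. We use only the following properties.

\begin{lemma}\label{lem:axioms}
Being a block and fitting are decidable, and the following hold.
\begin{enumerate}
\item Some lift fits all blocks on $D$. If $L$ fits $q$, then $L(q)$ is a block and $Z(L(q))$ lies over $Z(q)$. Moreover, $L$ fits all blocks sufficiently close to $q$, and $L$ acts continuously.
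\item Let $L$ fit $q$, let $H$ be the head of $L(q)$, and let $c\ge0$ be a polynomial on $D$ with $Z(c)\subseteq Z(q)$. Then $\eps cq$ is a block for every rational $\eps>0$. There are such $\eps$, and lifts $L'$ fitting $\eps cq$, for which $L'(\eps cq)$ is arbitrarily close to $H\cdot L(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Decidability follows from Tarski's theorem. The lift $P=y$ fits every block. If $L$ fits $q$, the intermediate value theorem gives a root of $L(q)$ over each root of $q$. The points $x$ with $P(x,y)<0$ for some $y$ form an open set, which by compactness contains the roots of all blocks near $q$. This shows (1).

For (2) take $P'=H-\delta$ with $\delta>0$ small. It is positive for $y=1$. It is negative at the roots of $H$, and these exist over every point of $Z(q)=Z(\eps cq)$. Finally, $P'^2+\eps cq$ tends to $H^2$ as $\delta,\eps\to0$.
\end{proof}

\begin{definition}
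An \emph{$n$-tower} consists of blocks $p_1,\dots,p_n$ with heads $h_k$, rationals $\eps_k>0$, numbers $N_k\in\N$ and lifts $L_2,\dots,L_n$. Writing
\[q_k=\eps_k\,h_k^{2^{N_k}-1}\,p_k,\]
we require that $L_{k+1}$ fits $q_k$ and that $p_{k+1}=L_{k+1}(q_k)$. The \emph{base} of the tower is $p_1$ and its \emph{output} is $q_n$. It \emph{affords} the ordinal $\omega^{n-1}a_n+\dots+\omega a_2+a_1$ if $N_k\ge a_k$ for all $k$.
\end{definition}

The output is a block whose roots lie over those of the base. Given any base and any $\alpha<\omega^n$, Lemma \ref{lem:axioms}(1) provides a tower affording $\alpha$. By decreasing $\eps_n$ we can make its output arbitrarily small.

\begin{lemma}\label{lem:tower}
Let an $n$-tower afford $\alpha$, let $\beta<\alpha$, and let $\mathcal{B}$ be a set of blocks whose closure contains $h_1p_1$. Then there are $n$-towers that afford $\beta$, have their base in $\mathcal{B}$, and have an output arbitrarily close to the given one.
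\end{lemma}

\begin{proof}
Suppose that $N_j\ge1$, and that we replace $p_j$ by a block close to $h_jp_j$ and $N_j$ by $N_j-1$. The new head is close to $h_j^2$, and
\[(h_j^2)^{2^{N_j-1}-1}\,h_jp_j=h_j^{2^{N_j}-1}\,p_j.\]
So $q_j$ moves arbitrarily little. By Lemma \ref{lem:axioms}(1), the lifts above level $j$ still fit, and the output moves arbitrarily little.

Let $a_j$ and $b_j$ be the coefficients of $\alpha$ and $\beta$, and let $k$ be the largest index at which they differ. Then $N_k\ge a_k>b_k$. We perform the replacement above for $j=k,k-1,\dots,1$ in turn.

For $j\ge2$, choose $M>\max(N_{j-1},b_{j-1})$. Apply Lemma \ref{lem:axioms}(2) to $L_j$, $q_{j-1}$ and $c=h_{j-1}^{2^M-2^{N_{j-1}}}$ to obtain the new $p_j$. This changes $L_j$ and $\eps_{j-1}$, raises $N_{j-1}$ to $M$, and leaves $p_{j-1}$ as it is. For $j=1$, take the new $p_1$ from $\mathcal{B}$. In the end $N_j\ge b_j$ for all $j$.
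\end{proof}

\subsection{Lower bounds for root finding}

\begin{proposition}\label{prop:mind}
$\ARoot_n$ is not solvable with $\alpha$ mind changes for any $\alpha<\omega^n$.
\end{proposition}

\begin{proof}
Assume that some machine does this. We use $n$-towers whose base is a non-zero block $h$ on $[-1,1]$ with at least two roots in $(-1,1)$, for example $(x^2-\frac14)^2$. Their outputs are instances of $\ARoot_n$. Start with such a tower that affords $\alpha+1$, and give the machine the constant sequence naming its output.

Let $\beta$ be the label of the last attempt on this input. After reading a finite part of the input, that attempt confines the first coordinate of its answer to a closed interval $J$ that misses some root $a\in(-1,1)$ of $h$. Choose rationals $a_1<a<a_2$ with $h(a_1),h(a_2)>0$ and $[a_1,a_2]\subseteq(-1,1)\setminus J$. For rational $\delta>0$ put
\[h'=\bigl(h-\delta(x-a_1)(a_2-x)\bigr)^2.\]
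The expression inside the square is negative at $a$ and positive outside $(a_1,a_2)$. So $h'$ has at least two roots, all of them in $(a_1,a_2)$. Also $h'\to h^2$ as $\delta\to0$.

By Lemma \ref{lem:tower}, we can continue the finite part read so far with the output of a tower that affords $\beta$ and has such a base $h'$. The attempt labelled $\beta$ is now wrong, so the last attempt on the new input has a smaller label. Repeating the argument gives an infinite descending sequence of ordinals.
\end{proof}

The same mechanism lets us follow an instance of $\Prune_{\omega^n}$.

\begin{lemma}\label{lem:simulate}
For each non-empty clopen $A\subseteq\Cantor$ let $\mathcal{B}(A)$ be a set of blocks on a fixed box, computably enumerable uniformly in $A$. Assume that $\mathcal{B}(\Cantor)\ne\emptyset$. Assume also that whenever $p\in\mathcal{B}(A)$ has head $h$ and $A'\subseteq A$ is non-empty and clopen, $hp$ is in the closure of $\mathcal{B}(A')$.

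Then, from an instance of $\Prune_{\omega^n}$ with final set $A$, we can compute an analytic name of some $q$ with the following property. Either $q$ is the output of an $n$-tower with base in $\mathcal{B}(A)$, or $q=0$ and $A=\Cantor$.
\end{lemma}

\begin{proof}
The assumptions make every $\mathcal{B}(A)$ non-empty. Put $f_i=0$ while $\alpha_i=\omega^n$. Whenever $\alpha_{i+1}<\alpha_i$, search for a tower that affords $\alpha_{i+1}$, has its base in $\mathcal{B}(A_{i+1})$, and has an output within $2^{-i}$ of $f_i$. Let $f_{i+1}$ be that output. At all other stages put $f_{i+1}=f_i$.

The first search succeeds because outputs can be made small, and later ones succeed by Lemma \ref{lem:tower}. The searches are effective by Tarski's theorem. The sequence $(f_i)$ is eventually constant and names the required $q$.
\end{proof}

We identify $\Cantor$ with the middle-thirds set in $[0,1]$, and define a computable multivalued map $\dec:\R\rightrightarrows\Cantor$. Suppose that the bits written so far correspond to the interval $[a,a+3l]$. On input $x$ we write $0$ on confirming $x<a+\frac53l$, or $1$ on confirming $x>a+\frac43l$, whichever happens first.

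Let $A$ be a union of cylinders of length $d$, with $d$ least. Let $V(A)$ be the open $3^{-d-1}$-neighbourhood of the corresponding intervals, except that $V(\Cantor)=\R$. Then $A\subseteq V(A)$, and $\dec(x)\subseteq A$ for all $x\in V(A)$.

\begin{proposition}\label{prop:lowerroot}
$\Prune_{\omega^n}\leqW\ARoot_{n+1}$.
\end{proposition}

\begin{proof}
Let $\mathcal{B}(A)$ consist of the squares $P^2$ of polynomials on $[0,1]\times[-1,1]$ with three properties: $P$ is positive for $y=1$, it takes a negative value over each $x\in A$, and $Z(P)$ lies over $V(A)$. These squares are blocks, and $y^2\in\mathcal{B}(\Cantor)$. The properties are semidecidable, by Tarski's theorem and the compactness of $A$.

Given such a $P$ and $A'\subseteq A$, choose a polynomial $u(x)$ that is positive on $A'$ and negative on $[0,1]\setminus V(A')$. For small $\delta>0$, the polynomial $P'=P^2-\delta u$ has the three properties for $A'$, since $P$ has a root over each point of $A'$. As $P'^2\to P^4$, Lemma \ref{lem:simulate} applies.

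We obtain a function of $n+1$ variables that has a root. All its roots lie over $V(A)$, where $A$ is the final set. Applying $\dec$ to the first coordinate of a root solves the instance.
\end{proof}

\section{Equilibria of analytic games}\label{sec:games}

For a continuous vector field $F$ on a box $D$, let
\[\Sol(F)=\{z\in D\mid\langle F(z),z'-z\rangle\le0\text{ for all }z'\in D\}.\]
So $z$ is a solution iff $z_j$ is maximal whenever $F_j(z)>0$ and minimal whenever $F_j(z)<0$. We have $\Sol(cF)=\Sol(F)\cup Z(c)$ for $c\ge0$. By compactness, an open set containing $\Sol(F)$ also contains $\Sol(F')$ for all $F'$ close to $F$.

An analytic field in dimension $d$ gives a game with $2d$ players by the usual imitation construction. One player chooses $z_j$ and receives $z_jF_j(z')$, and another chooses $z_j'$ and receives $-(z_j'-z_j)^2$. This is an instance of $\ANash_{2d}$ whose equilibria are the pairs $(z,z)$ with $z\in\Sol(F)$. We therefore want towers that carry a field with no solutions away from the roots.

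\subsection{Blocks with vector fields}

Each lift will add two variables $(y,t)\in Y=[-1,1]\times[0,1]$. The \emph{rim} of $D\times Y$ is the set where $y=\pm1$ or $t=1$.

\begin{definition}
A \emph{switch} is a pair of polynomials $(g,s)$ on $D\times Y$ such that $g>0$ for $y=1$, $g<0$ for $y=-1$, $s>0$ for $t=1$, and $(g,s)\ne(0,0)$ for $t>0$. We put
\[\Sigma=\{(x,y,t)\in D\times Y\mid t=0,\ g=0,\ s\ge0\}.\]
\end{definition}

For a field of the form $(W,-g,-s)$, the conditions that a solution must satisfy in the last two coordinates hold exactly on $\Sigma$. Indeed, the signs on the rim force $g=0$ and $s\geq0$. If $s>0$ then $t$ must be minimal, and if $s=0$ then $t=0$ by the definition of a switch.

Multiplying $g$ by a polynomial would add new roots and keep the old ones. The variable $t$ allows us to remove old solutions where the new factor is negative.

\begin{lemma}\label{lem:fold}
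Let $(g,s)$ be a switch. Let $P'$ be a polynomial that is positive on the rim, positive where $s<0$, and non-negative where $s=0$. For all small rational $\eta>0$,
\[g'=P'g-\eta ts,\qquad s'=P's+\eta g\]
is a switch, and its set $\Sigma'$ has the following properties.
\begin{enumerate}
\item $P'\ge0$ on $\Sigma'$, and points of $\Sigma'$ with $P'>0$ belong to $\Sigma$.
\item If $P'<0$ at all points of $\Sigma$ over $x$, then $P'=0$ and $s'>0$ at all points of $\Sigma'$ over $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sign conditions on the rim persist for small $\eta$. The linear map $(g,s)\mapsto(g',s')$ has determinant $P'^2+\eta^2t$, which is positive for $t>0$. So $(g',s')$ is a switch.

At a point of $\Sigma'$ we have $t=0$, $P'g=0$ and $P's+\eta g\ge0$. If $g\ne0$, then $P'=0$ and $s'=\eta g>0$. If $g=0$, then $P's\ge0$, and the hypotheses on $P'$ give $s\ge0$ and $P'\ge0$. In this case the point belongs to $\Sigma$. Both claims follow.
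\end{proof}

For the rest of this section, Definition \ref{def:scalar} is replaced by the following.

\begin{definition}\label{def:vector}
A \emph{block} on $D$ is a pair $(h,F)$ of a polynomial $h\ge0$ and a polynomial vector field with $\Sol(F)\subseteq Z(h)$.

A \emph{lift} $L=(P,R,g,s)$ consists of a switch $(g,s)$, a polynomial $P$ on $D\times Y$ that is positive on the rim, and a polynomial map $R:D\times Y\to\R^{\dim D}$. It acts by
\[L(h,F)=\bigl(P^2+h,\ (R+F,-g,-s)\bigr).\]
It is \emph{transparent} over $O\subseteq D$ if $P=0$, $R=0$ and $s>0$ at all points of $\Sigma$ over $O$. It \emph{fits} $(h,F)$ if there is a relatively open $O\supseteq Z(h)$ such that $L$ is transparent over $O$ and $\Sol(R+F,-g,-s)$ lies over $O$.
\end{definition}

\begin{lemma}\label{lem:vector}
Lemma \ref{lem:axioms} holds for these notions. Hence so do Lemmas \ref{lem:tower} and \ref{lem:simulate}.
\end{lemma}

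\begin{proof}
In the definition of fitting we may take the largest relatively open set over which $L$ is transparent. So the notions are first-order definable, and hence decidable.

(1) The lift $(y^2+t,0,y,1)$ fits every block, with $O=D$. Let $L$ fit $q=(h,F)$ with witness $O$. At a solution $(x,y,t)$ of $(R+F,-g,-s)$ we have $P=0$ and $R=0$. Thus $x\in\Sol(F)\subseteq Z(h)$, and $L(q)$ is a block. Its roots lie over $Z(h)$. By compactness, the same $O$ works for all blocks near $q$.

(2) Since $Z(c)\subseteq Z(h)$, the pair $\eps cq$ is a block with root set $Z(h)$. With $H=P^2+h$ and a small rational $\delta>0$, put
\[P'=H-\delta s,\qquad R'=P'\cdot(R+F).\]
This $P'$ satisfies the hypotheses of Lemma \ref{lem:fold}, which supplies $(g',s')$. Let $L'=(P',R',g',s')$. Then $L'(\eps cq)\to H\cdot L(q)$ as $\delta,\eta,\eps\to0$. The field of this limit has solution set $Z(H)$, which lies over $O$. For small parameters, all solutions of the new field therefore lie over $O$.

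Let $O'$ be the set of those $x$ for which $P'<0$ at all points of $\Sigma$ over $x$. It is relatively open because $\Sigma$ is compact. It contains $Z(h)$, because $H=0$ and $s>0$ at the points of $\Sigma$ over $Z(h)$. By Lemma \ref{lem:fold}(2), $L'$ is transparent over $O'$.

Consider a solution $(x,y,0)\in\Sigma'$ of the new field, so that $x\in O$. By Lemma \ref{lem:fold}(1), either $P'=0$, or $P'>0$ and the point is in $\Sigma$, in which case $R=0$. In both cases the $x$-part of the new field is
\[R'+\eps cF=(P'+\eps c(x))\,F(x).\]
If the factor is positive, then $x\in\Sol(F)$. If it is zero, then $c(x)=0$. Either way $x\in Z(h)\subseteq O'$. So $L'$ fits $\eps cq$.
\end{proof}

\subsection{Moving the solutions}

It remains to construct bases. A solution that exists for topological reasons cannot just be deleted, and has to be moved through a connected set of solutions. Following \cite{blmp}, we associate with a non-empty clopen $A\subseteq\Cantor$ the compact set
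\[T(A)=(A\times[0,1]\times\{0\})\cup(A\times A\times[0,1])\cup([0,1]\times A\times\{1\}).\]
It is path-connected: the bottom segments let us change the second coordinate, and the top segments the first. It has the open neighbourhood
\[V_3(A)=\bigl(V(A)\times\R\times(-\infty,\tfrac13)\bigr)\cup\bigl(V(A)\times V(A)\times\R\bigr)\cup\bigl(\R\times V(A)\times(\tfrac23,\infty)\bigr).\]
From $x\in V_3(A)$ we can compute a point of $A$ without knowing $A$. We apply $\dec$ to $x_1$ on confirming $x_3<\frac23$, or to $x_2$ on confirming $x_3>\frac13$.

\begin{definition}
A lift $L=(P,R,g,s)$ over $D_0=[-1,2]^3$ \emph{encodes} $A$ if there are finite unions of rational open cubes $\Omega\subseteq O\subseteq D_0$, with $\Omega$ connected and $T(A)\subseteq\Omega$, a rational closed ball $B\subseteq\Omega$, and a polynomial field $U$ on $D_0$, such that:
\begin{enumerate}
\item[(a)] $Z(P)$ lies over $V_3(A)$, and $\Sol(R,-g,-s)$ lies over $O$;
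\item[(b)] $L$ is transparent over $\Omega$, and $P\ge0$ and $R=P\cdot U(x)$ at all points of $\Sigma$ over $O$;
\item[(c)] $U$ has no zero in $\overline O\setminus B$.
\end{enumerate}
Let $\mathcal{B}(A)$ be the set of all $(P^2,(R,-g,-s))$ such that $(P,R,g,s)$ encodes $A$.
\end{definition}

\begin{lemma}\label{lem:base}
The sets $\mathcal{B}(A)$ satisfy the assumptions of Lemma \ref{lem:simulate}.
\end{lemma}

\begin{proof}
The witnesses are finite objects. The inclusion $T(A)\subseteq\Omega$ is semidecidable and the other conditions are decidable, so the sets are uniformly enumerable.

Their members are blocks. A solution lies over some $x\in O$, which is an interior point of $D_0$, so $0=R=P\cdot U(x)$. If $U(x)=0$, then $x\in B\subseteq\Omega$ and $P=0$ by transparency. Otherwise $P=0$ directly.

\emph{Encoding $\Cantor$.} Let $m=(\frac12,\frac12,\frac12)$ and
\[U=m-x,\qquad P=y^2+t+|x-m|^2-\tfrac45,\qquad R=PU,\]
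with the Euclidean norm. Obtain $(g,s)$ by applying Lemma \ref{lem:fold} to the switch $(y,1)$ and to $P$. Take $O=(-1,2)^3$, $\Omega=(-\frac1{100},\frac{101}{100})^3$ and a small ball $B$ around $m$. Since $P(x,0,0)<0$ for $x\in\Omega$, that lemma gives (b). Over the boundary of $D_0$ we have $P>0$ and $U$ points strictly inwards, so there are no solutions there. As $V_3(\Cantor)=\R^3$, this gives (a). Condition (c) is clear.

\emph{Passing from $A$ to $A'\subseteq A$.} Let $L$ encode $A$ with witnesses $\Omega,O,B,U$. Cover $T(A')$ by finitely many small rational open cubes that meet it. Their union $\Omega'$ is connected, and we can ensure $\overline{\Omega'}\subseteq\Omega\cap V_3(A')$. Choose a rational closed ball $B'\subseteq\Omega'$.

Since $\Omega$ is open and connected, there is a homeomorphism $\theta$ of $D_0$ that is the identity outside a compact subset of $\Omega$ and maps $B$ into the interior of $B'$. (Shrink $B$ radially, then push it along a path.) The field $U\circ\theta^{-1}$ agrees with $U$ outside $\Omega$, and its zeros in $\overline O$ lie in the interior of $B'$. Take a polynomial approximation $U'$ of it such that
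\[U'\ne0\ \text{ on }\overline O\setminus B',\qquad\langle U',U\rangle>0\ \text{ on }\overline O\setminus\Omega.\]
Multiplying $U'$ by a small positive rational, we can make it as small as we like. In particular, we can ensure that $\Sol(R+U',-g,-s)$ lies over $O$. At points of $\Sigma$ over $O\setminus\Omega$ we have $R+U'=PU+U'\ne0$. Therefore
\begin{equation}\label{eq:inside}
\Sol(R+U',-g,-s)\text{ lies over }\Omega.
\end{equation}

Let $K_+$ be the part of $\Sigma$ over $\overline{\Omega'}$. Let $K_-$ consist of the rim, the points with $s\le0$, and the points not over $\Omega\cap V_3(A')$. These sets are compact. They are disjoint, because $\Sigma$ avoids the rim and $L$ is transparent over $\Omega$. Choose a polynomial $u$ that is positive on $K_+$ and negative on $K_-$. For rational $\delta>0$ put
\[P'=P^2-\delta u,\qquad R'=P'\cdot(R+U').\]
Then $P'>0$ on $K_-$, so Lemma \ref{lem:fold} supplies $(g',s')$. We check that $L'=(P',R',g',s')$ encodes $A'$ with witnesses $\Omega',\Omega,B',U'$.

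(a) Since $P'>0$ on $K_-$, the set $Z(P')$ lies over $V_3(A')$. A solution of $(R',-g',-s')$ that is not over $\Omega$ has $P'>0$, and so belongs to $\Sigma$. It is then a solution of $(R+U',-g,-s)$, contrary to \eqref{eq:inside}.

(b) On $K_+$ we have $P=0$ and hence $P'<0$. So $L'$ is transparent over $\Omega'$ by Lemma \ref{lem:fold}(2). At a point of $\Sigma'$ over $\Omega$, either $P'=0$, or $P'>0$ and the point is in $\Sigma$, so that $R=0$. In both cases $R'=P'U'$.

(c) This holds by the choice of $U'$, as $\overline\Omega\subseteq\overline O$.

Finally, $(P'^2,(R',-g',-s'))$ tends to $P^2\cdot(P^2,(R,-g,-s))$ as $U'$, $\delta$ and $\eta$ tend to $0$.
\end{proof}

\begin{proposition}\label{prop:lowergame}
$\Prune_{\omega^n}\leqW\ANash_{4n+6}$.
\end{proposition}

\begin{proof}
The bases have $5$ variables and each lift adds $2$. Given an instance with final set $A$, Lemmas \ref{lem:vector} and \ref{lem:base} let us compute an analytic field $F$ in dimension $2n+3$. Either $F$ belongs to the output of a tower with base in $\mathcal{B}(A)$, or $F=0$ and $A=\Cantor$. In both cases $\Sol(F)$ lies over $V_3(A)$. An equilibrium of the imitation game for $F$ thus yields a point of $V_3(A)$, from which we compute a point of $A$.
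\end{proof}

\section{An open question and a remark}

Theorem \ref{thm:main} gives an exact degree when the dimension is part of the input. In a fixed dimension we have only placed the problems between levels of the pruning hierarchy. For roots this still determines the number of mind changes, but for games it leaves a gap.

\begin{question}
What is the least $\alpha$ such that $\ANash_n$ is solvable with $\alpha$ mind changes? Does $\ANash_n\leW\ANash_{n+1}$ hold for every $n$?
\end{question}

One might expect analytic games to be at least as hard as $\aouc^\diamond$, the upper bound that Crook and Pauly obtained for finite games. They are not. Our proof adapts that of \cite[Theorem 16]{kihara}.

\begin{proposition}
$\aouc^\diamond\nleqW\ANash$.
\end{proposition}

\begin{proof}
Consider the following problem. We receive a set $X\subseteq\Cantor$ that is everything or a singleton, and non-empty sets $S_0,S_1,\ldots\subseteq\{0,1\}$, all by enumerations of their complements. We must output $x\in X$ and a bit $b$ such that $b\in S_j$ if $x$ extends $0^j1$. One call to $\aouc$ finds $x$, and a second call finds $b$. By Theorem \ref{thm:main} it suffices to refute a reduction of this problem to $\bigsqcup_n\Prune_{\omega^n}$.

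Take an input in which nothing is excluded from $X$ or from $S_j,S_{j+1},\dots$. Let $A$ and $\beta$ be the final set and the final ordinal of the instance produced. By compactness, some finite prefix of the input suffices for the reduction to write $A$ and $\beta$, and to compute $b$ and the first $j+1$ bits of $x$ from every answer in $A$.

Some answer $a\in A$ must lead to an $x$ extending $0^j1$. Otherwise we could continue the prefix with $X=\{0^j10^\N\}$, and all answers would fail. Now continue the prefix by excluding from $S_j$ the bit to which $a$ leads. The reduction has to prune $a$, so the new final ordinal is below $\beta$. Doing this for $j=0,1,2,\dots$ gives an infinite descending sequence.
\end{proof}

The equilibria of a finite game are defined by non-strict polynomial inequalities, so $\Nash\leqW\AIneq$. The proposition therefore also shows that the reduction $\Nash\leqW\aouc^\diamond$ of \cite{crook} is strict.

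\section{Consequences of the classification}

We now revisit the models of computation that Crook and Pauly considered for finite games. The first consequence is immediate from Theorem \ref{thm:main}.

\begin{corollary}
$\ANash$, $\AIneq$, $\AMax$ and $\ARoot$ are solvable with finitely many mind changes. In particular, their computable instances have computable solutions, and their degree is strictly below that of $\WKL$.
\end{corollary}

A Las Vegas machine \cite{bgh} uses random bits. On each input it must produce a correct output with positive probability, and every unsuccessful run must eventually report its failure.

\begin{corollary}
$\ANash$, $\AIneq$, $\AMax$ and $\ARoot$ are Las Vegas computable.
\end{corollary}

\begin{proof}
Run the reduction to $\bigsqcup_n\Prune_{\omega^n}$ with the random sequence as the answer, and report failure if that sequence is pruned. The final set is non-empty and clopen, so it has positive measure.
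\end{proof}

A Monte Carlo machine \cite{bhk} may instead fail silently, by ceasing to write. Every infinite output it produces must be correct. For finite games this freedom gives a positive success probability that depends only on the dimensions of the game \cite{crook}. That conclusion does not carry over.

\begin{corollary}
No Monte Carlo machine solves $\ANash_{10}$, or $\ARoot_2$, with a success probability bounded away from $0$.
\end{corollary}

\begin{proof}
Both problems lie above $\Prune_\omega$. We may assume that the reduction reads $i$ symbols of the answer before it writes its own $i$-th symbol. So we would obtain a Monte Carlo machine for $\Prune_\omega$ with success probability at least some $\rho>0$.

Start the input with a finite $\alpha_1=N>4/\rho$, and repeat the following step $N$ times. Extend the input constantly, and split the current set into two non-empty clopen parts. With probability at least $\rho/2$, the machine produces a complete output in one particular part. For a subset of these random sequences of measure at least $\rho/4$, it has committed to that part by some fixed time. Prune the part after that time.

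These sequences yield no complete output on any later continuation of the input. We thus obtain $N$ disjoint sets of measure at least $\rho/4$, which is impossible.
\end{proof}

\end{document}
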